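# Tail-Pooled Divide-and-Conquer for the Accelerated Failure Time Model with Any Number of Subsets

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Accelerated failure time model; Adaptive LASSO; Divide-and-conquer; Kaplan–Meier integral; Oracle property.

*MSC 2010:* Primary 62N01; secondary 62N02

**Abstract:** Su, Yin, Zhang & Zhao (2023) stated an oracle property for a divide-and-conquer adaptive LASSO in the accelerated failure time model, with $n$ records in $K=O(n^\alpha)$ subsets, $\alpha<1$. We show that for every diverging sequence $K$ in this range, their estimator fails to be root-$n$ consistent at some distribution satisfying their assumptions. We then construct a one-round estimator in which each subset also forwards its $L$ largest records and its unspent Kaplan–Meier mass. For fixed dimension and i.i.d. records, under Stute's censoring and identifiability conditions and finite censoring-weighted second moments, it has the oracle property with the full-sample limit law. One forwarded record suffices when $K=o(n)$. If $L\to\infty$, however slowly, every $K\le n$ is allowed. The subset sizes are arbitrary. With bounded covariates and uniform moment and eigenvalue conditions, the dimension $p$ may also grow, up to $p\log p=o(n)$ for a fixed set of nonzero coefficients.

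## 1. INTRODUCTION

Large collections of survival records are often stored in pieces that are costly to combine. A divide-and-conquer (DAC) method summarizes each piece and merges the summaries. The main theoretical question is how many pieces can be used before accuracy is lost.

For the sparse Cox model, Wang et al. (2021) allow $K=o(n^{1/2})$ subsets, and Bayle, Fan & Lou (2023) weaken such restrictions by communicating repeatedly. Sit & Xing (2023) give an upper limit on $K$ for censored quantile regression. For the accelerated failure time (AFT) model, Su et al. (2023) average local weighted least squares (WLS) fits and apply the adaptive LASSO once. They state root-$n$ consistency and the oracle property for fixed $p$ and $K=O(n^\alpha)$, $\alpha<1$. Ciuperca (2025) states oracle properties for aggregated AFT estimators with $K=o(n)$. Her weights use the Kaplan–Meier estimator of the whole sample, and she assumes fixed $p$, bounded covariates, and a bounded follow-up period on which the probability of being at risk stays away from zero. For undivided data, Feng et al. (2020) allow $p>n$, assuming that the errors are independent of the Kaplan–Meier weights.

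The difficulty lies in the right tail. A Kaplan–Meier estimator loses mass when its largest observation is censored. With $m=n/K$ records per subset, the resulting bias is $o(m^{-1/2})$ but need not be much smaller, and averaging does not reduce it. The proof of Su et al. (2023, Lemma A.2) takes this bias to be $o(n^{-1/2})$. We show that their conclusion can fail however slowly $K$ diverges.

Our remedy is to let the subsets share their tails:

1. Each subset runs its Kaplan–Meier calculation until $L$ records remain.
2. It forwards its weighted moments, those records and its unspent mass.
3. The centre finishes all the calculations in one common risk set.
4. The adaptive LASSO is applied to the combined moments.

Under the conditions of Section 3, this gives the oracle property for $K=o(n)$ with $L=1$, and for all $K\le n$ with $L\to\infty$. The subsets may be unequal, and the follow-up may be unbounded. The tail integrability condition of Stute (1996) can be dropped when his weighted second moment is finite. Under further uniform conditions, $p$ may be nearly of order $n$, even if every subset has fewer than $p$ records. The proofs rest on finite-sample bias and error bounds that do not depend on $K$.

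Several ingredients are classical. Redistribution of mass to the right is due to Efron (1967), and risk sets with delayed entry are familiar from left truncation (Tsai, Jewell & Wang, 1987). For one sample, the bias of Kaplan–Meier integrals was studied by Mauro (1985) and Stute (1994), and the martingale approach by Gill (1983) and Akritas (2000). The penalty is that of Zou (2006), in the quadratic form of Wang & Leng (2007). Summing normal equations across subsets appears in the concluding section of Su et al. (2023). Our contributions are the transfer of tail mass between subsets, its analysis, and the counterexample.

Section 2 defines the estimator, Section 3 states its properties, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. METHODS

### 2.1. The AFT model with an adaptive LASSO

Let $T$ and $C$ be the log failure and log censoring times, let $X=(1,X_1,\ldots,X_p)^\top$ with $p\ge1$, and suppose that
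$$T=X^\top\beta_0+\epsilon,\qquad \beta_0=(\beta_{00},\ldots,\beta_{0p})^\top .$$
The records $(Y_i,\delta_i,X_i)$, $i\le n$, are independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$.

Given an initial estimator $\tilde\beta$ and a positive definite matrix $\hat\Sigma$, the adaptive LASSO minimizes
$$Q(\beta)=(\beta-\tilde\beta)^\top\hat\Sigma(\beta-\tilde\beta)+\lambda\sum_{j=0}^p\frac{|\beta_j|}{|\tilde\beta_j|},\qquad\lambda>0.\tag{1}$$
A coordinate with $\tilde\beta_j=0$ is set to zero. Estimators are defined as zero when a required inverse does not exist.

Su et al. (2023) compute the Kaplan–Meier weighted Gram matrix $\hat\Sigma_k$ and the WLS estimator $\tilde\beta_k$ in each of $K$ equal subsets. They insert $K^{-1}\sum_k\hat\Sigma_k$ and $K^{-1}\sum_k\tilde\beta_k$ in (1). We write $\hat\beta^{\rm AV}$ for their estimator.

### 2.2. The DAC procedure

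Divide the records, independently of their values, into $K$ subsets of sizes $n_1,\ldots,n_K\ge1$, and choose an integer $L\ge1$. Order the records lexicographically by the *key* $(Y_i,1-\delta_i,U_i)$. The $U_i$ are independent uniform variables on $(0,1)$ that serve only to break ties.

Consider a group of $R$ records holding total mass $A$. To *process* its smallest record $i$ means to set, in this order,
$$w_i=\frac{\delta_iA}{nR},\qquad A\leftarrow A\Big(1-\frac{\delta_i}{R}\Big),\qquad R\leftarrow R-1 .\tag{2}$$

**Algorithm 1** The tail-pooled DAC algorithm

**Step 1.** Subset $k$ starts from $A=R=n_k$ and processes its records in increasing order until $\min(L,n_k)$ remain. Let $\sigma_k$ be the last key processed, or $-\infty$ if there is none. The subset sends $\sigma_k$, its remaining mass, its remaining records, and the sums of $w_iX_iX_i^\top$ and $w_iX_iY_i$ over its processed records.

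**Step 2.** The centre starts from $A=R=0$. It visits the $\sigma_k$ and the keys of the forwarded records in increasing order.

- (i) At $\sigma_k$, it adds the remaining mass of subset $k$ to $A$ and adds $\min(L,n_k)$ to $R$.
- (ii) At a record, it applies (2).
- (iii) Whenever $R$ returns to zero, it discards any remaining mass.

**Step 3.** Form $\hat\Sigma=\sum_{i=1}^nw_iX_iX_i^\top$ and $\tilde\beta=\hat\Sigma^{-1}\sum_{i=1}^nw_iX_iY_i$. The estimator $\hat\beta$ is the minimizer of (1).

There is one round of communication, with $O(p^2+Lp)$ numbers per subset, and no subset inverts a matrix. For $L=1$, the message exceeds that of Su et al. (2023) by one record and a few scalars. If $K=1$ or $L\ge\max_kn_k$, the $w_i$ are the full-sample Kaplan–Meier weights.

The mass per record starts at one. It does not decrease under (2), and it is averaged when groups merge. Since mass is never created,
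$$w_i\ge\delta_i/n,\qquad \sum_iw_i\le1.\tag{3}$$

## 3. THEORETICAL PROPERTIES

Let $H$ and $G$ be the distribution functions of $Y$ and $C$; atoms are allowed. Put $\bar G=1-G$ and
$$D(y)=\int_{(-\infty,y)}\frac{dG}{(1-H)\bar G}.$$
For a given record, let $e^{-V}$ be the probability that an independent record has a larger key. Keys have no atoms, so $V$ is standard exponential, and the $V_i$ are almost surely ordered like the keys. Let $\pi(t)=P(\delta=1\mid V=t)$.

For an integrable function $\varphi$ of $(X,T)$, define
$$F\varphi=E\varphi(X,T),\qquad \hat F\varphi=\sum_iw_i\varphi(X_i,Y_i),\qquad f=\frac{\delta\varphi(X,Y)}{\bar G(Y-)},\qquad \bar f(t)=E(f\mid V>t),$$
$$\psi_\varphi=f-Ef+(1-\delta)\bar f(V)-\int_0^V\{1-\pi(t)\}\bar f(t)\,dt .$$
Write $\psi$ for $\psi_\varphi$ when $\varphi=X\epsilon$, and let $\Sigma_W={\rm Var}(\psi)$. We use the following conditions.

- (C1) $X\epsilon$ is integrable and $E(X\epsilon)=0$.
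- (C2) $T$ is independent of $C$, and $P(\delta=1\mid T,X)=P(\delta=1\mid T)$.
- (C3) $\Sigma_0=E(XX^\top)$ exists and is positive definite.
- (C4) $\bar G(T-)>0$ almost surely.
- (C5) At least one of the following holds:
  - (a) $E\{\|X\epsilon\|^2/\bar G(T-)\}<\infty$;
  - (b) $\Sigma_W$ is finite and $E\{\|X\epsilon\|D^{1/2}(T)\}<\infty$.

For continuous $H$, $\psi$ is Stute's influence function and $\Sigma_W$ is the matrix in Theorem 2 of Su et al. (2023). Their assumptions, together with the finiteness of $\Sigma_W$ implicit in that theorem, then imply (C1)–(C4) and (C5)(b). Alternative (a) needs no condition on $D$. Under (C2) and (C4),
$$Ef=F\varphi,\qquad E\|f\|^2=E\{\|\varphi(X,T)\|^2/\bar G(T-)\}.$$

The quantities $K$, $n_1,\ldots,n_K$ and $L$ may depend on $n$ in any way. Define
$$\kappa=1+\#\{k:n_k>L\}\le1+\min(K,n/L).$$
Let $a=\{j:\beta_{0j}\ne0\}$, assumed nonempty, and let $\Sigma_{11}$ be the corresponding block of $\Sigma_0$. In the first two theorems, $p$ and the distribution are fixed.

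**Theorem 1.** *Assume (C1)–(C5) and $\sqrt n\lambda\to0$. For any $K\le n$, any subset sizes and any $L\ge1$, we have $\hat\beta-\beta_0=O_P(n^{-1/2})$.*

**Theorem 2.** *Assume (C1)–(C5), $\sqrt n\lambda\to0$ and $n\lambda\to\infty$. Let the subset sizes be arbitrary.*

*(i) For any $K\le n$ and $L\ge1$, $P(\{j:\hat\beta_j\ne0\}=a)\to1$.*

*(ii) If $\kappa=o(n)$, then*
$$\sqrt n(\hat\beta_a-\beta_{0,a})\xrightarrow{d}\Sigma_{11}^{-1}W_a,\qquad W\sim N(0,\Sigma_W).$$
*Moreover, $\hat\beta_a$ differs by $o_P(n^{-1/2})$ from the full-sample WLS estimator that uses only the covariates in $a$.*

*The condition $\kappa=o(n)$ holds for $L=1$ whenever $K=o(n)$, and for every $K\le n$ whenever $L\to\infty$.*

Next let $p$ and the distribution depend on $n$. In the following conditions, $u$ ranges over unit vectors and $c_0$ does not depend on $n$.

- (C6) $\max_j|X_j|\le c_0$, $E\{\delta(u^\top X)^2\}\ge1/c_0$, $E(u^\top X)^4\le c_0$ and $E\{(u^\top X)^2/\bar G(T-)\}\le c_0$.
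- (C7) The variables $\{\delta u^\top X\epsilon/\bar G(Y-)\}^2$ are uniformly integrable over $n$ and $u$.

Put $s=|a|$ and $\beta_{\min}=\min_{j\in a}|\beta_{0j}|$.

**Theorem 3.** *Assume (C1), (C2), (C4), (C6), (C7), and*
$$\frac{p+s^2}{n}\to0,\qquad\frac{\lambda\sqrt{ns}}{\beta_{\min}}\to0,\qquad\frac{n\lambda}{\sqrt{p(s+\log p)}}\to\infty .$$

*(i) For any $K\le n$, any subset sizes and any $L\ge1$, we have $P(\{j:\hat\beta_j\neq0\}=a)\to1$ and $\|\hat\beta-\beta_0\|=O_P(\sqrt{s/n})$.*

*(ii) Suppose also that $\kappa=o(n)$. Let $u_n\in\mathbb R^s$ be unit vectors such that $\omega_n^2={\rm Var}(u_n^\top\Sigma_{11}^{-1}\psi_a)$ is bounded away from zero. Then*
$$\sqrt n\,u_n^\top(\hat\beta_a-\beta_{0,a})/\omega_n\xrightarrow{d}N(0,1).$$

When $s$ and $\beta_{\min}$ are fixed, a suitable $\lambda$ exists as soon as $p\log p=o(n)$. If $p\to\infty$, the choice $L=p$ gives $\kappa=o(n)$ for every $K$ and keeps the messages of size $O(p^2)$.

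The following finite-sample bounds explain why the number of subsets plays so small a role.

**Proposition 1.** *Assume (C2) and (C4). The following hold for all $n$, $K$, subset sizes and $L\ge1$.*

*(i) For integrable $\varphi\ge0$,*
$$0\le F\varphi-E\hat F\varphi\le E\Big[\varphi(X,T)\min\Big\{1,\frac{2}{n\{1-H(T)\}}\Big\}\Big].$$

*(ii) For integrable $\varphi$ of any dimension and $2\le q<\infty$,*
$$E\|\hat F\varphi-F\varphi\|_q\le9\{(q-1)E\|f\|_q^2/n\}^{1/2}.$$

*(iii) There is an absolute constant $c$ such that, for scalar $\varphi$ with $Ef^2<\infty$ and every $\gamma>0$,*
$$E\Big|\sqrt n(\hat F\varphi-F\varphi)-\frac1{\sqrt n}\sum_i\psi_{\varphi,i}\Big|\le c\Big[\gamma\sqrt{\frac\kappa n}\log\frac{en}{\kappa}+\{Ef^2I(|f|>\gamma)\}^{1/2}\Big].$$

The last theorem shows that these conclusions fail for the averaging estimator.

**Theorem 4.** *Fix $p$ and $\alpha<1$. Let the subsets have equal sizes, with $K\to\infty$ and $K=O(n^\alpha)$. There is a distribution, not depending on $n$, that satisfies the assumptions of Su et al. (2023) and both parts of (C5), and for which, for every bounded sequence $\lambda$,*
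$$\sqrt n(\hat\beta^{\rm AV}_0-\beta_{00})\to-\infty$$
*in probability along a subsequence. If $K/\log^4n\to\infty$, this holds along the whole sequence. The same is true if the initial estimator is obtained by summing the local normal equations.*

Thus Theorems 1 and 2(ii) of Su et al. (2023) do not hold, under their assumptions alone, for any diverging $K$ in their stated range.

## 4. CONCLUDING REMARKS

Averaging keeps the tail bias of a single subset. Tail pooling discards mass only when the central risk set becomes empty, and Proposition 1(i) bounds the resulting bias in terms of the total sample size. The number of subsets enters only through the unevenness of the weights, which is negligible when $\kappa=o(n)$.

The results have limits. The subsets must come from one population, and each must be allowed to release $L$ records. The tuning parameter is deterministic, for example $\lambda=n^{-3/4}$ for fixed $p$; selection by BIC is not analysed. The limit law is that of the full-sample oracle WLS estimator, and we make no claim of semiparametric efficiency. We have not carried out a numerical study.

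## APPENDIX

Conditions (C2) and (C4) are assumed throughout. Define
$$S(t)=\exp\Big(-\int_0^t\pi\Big),\qquad g(t)=\frac{e^{-t}}{S(t)},\qquad D_*(t)=\int_0^t\{1-\pi(v)\}e^v\,dv .$$
For a given $\varphi$, define
$$\Phi(t)=E\{fI(V>t)\},\qquad\mu=\Phi/S=g\bar f,\qquad h=\delta\{f-\bar f(V)\},\qquad\bar h(t)=E(h\mid V=t).$$
Since $\bar f'(t)=\bar f(t)-E(f\mid V=t)$ and $\bar h(t)=E(f\mid V=t)-\pi(t)\bar f(t)$ almost everywhere,
$$\mu'=-g\bar h,\qquad\psi_\varphi=h-\int_0^V\bar h(t)\,dt.\tag{A.1}$$

**Lemma A.1.** *Almost surely on $\{\delta=1\}$, $g(V)=\bar G(Y-)$ and $D_*(V)\le D(Y)$. For any norm, $E\|h\|^2\le9E\|f\|^2$.*

*Proof.* Censored records have sub-distribution $P(T>y)G(dy)$. For a record censored at $y$,
$$e^{-V}=P(T>y)\{\bar G(y)+(1-U)\Delta G(y)\}.$$
Its key precedes that of a failure at $Y$ exactly when $y<Y$. On the $V$ scale, censored records have density $(1-\pi)e^{-v}$. Integrating $e^v$ over the censored records that precede a failure gives
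$$-\log g(V)=\int_{y<Y}\int_0^1\frac{du\,G(dy)}{\bar G(y)+u\Delta G(y)}=-\log\bar G(Y-).$$
The last equality holds because $\bar G(C)+U\Delta G(C)$ is uniform. Integrating $e^{2v}$ instead, and using $e^{-V}\ge1-H(Y)$ for every record, gives the bound on $D_*$.

For the last claim, put $m(t)=E(\|f\|\mid V=t)$. Then $\|\bar f(t)\|\le\int_0^\infty m(t+v)e^{-v}dv$ and $Em(V+v)^2\le e^vE\|f\|^2$. Minkowski's inequality gives Hardy's bound $E\|\bar f(V)\|^2\le4E\|f\|^2$, and the claim follows. ∎

We now run all parts of Algorithm 1 simultaneously on the $V$ scale. Record $i$ exits at time $V_i$, and the filtration $(\mathcal F_t)$ reveals a record when it exits. Each record still present therefore exits at rate one, and an exit at $t$ is a failure with probability $\pi(t)$.

Let group $0$ be the centre, and let group $k\ge1$ consist of the records of subset $k$ that have neither exited nor moved to the centre. Write $A_k(t)$ and $R_k(t)$ for the mass and size of group $k$, and $A(t)=\sum_{k\ge0}A_k(t)$. Subsets with $n_k\le L$ start in the centre. Any other group moves there as soon as its size falls to $L$. Empty groups have mass zero, and only the centre can have size one.

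Let $\ell(t)$ be the mass discarded at time $t$. If record $i$ is in group $k$ just before $t$, put
$$\rho_i(t)=g(t)A_k(t-)/R_k(t-),$$
and put $\rho_i(t)=0$ for $t>V_i$. These processes are predictable and bounded by $n$. By Lemma A.1, $n\hat F\varphi=\sum_i\rho_i(V_i)f_i$.

**Lemma A.2.** *For integrable $\varphi$, $n(\hat F\varphi-F\varphi)=N-B$. Here $B=\sum_t\ell(t)\mu(t)$, and $N$ is the terminal value of the martingale*
$$N(t)=\sum_i\Big\{\rho_i(V_i)h_iI(V_i\le t)-\int_0^t\rho_i(v)\bar h(v)\,dv\Big\}.$$

*Proof.* Consider
$$\sum_{V_i\le t}\rho_i(V_i)f_i+A(t)\mu(t)+\sum_{v\le t}\ell(v)\mu(v).$$
This process starts at $nF\varphi$ and ends at $n\hat F\varphi+B$. It jumps by $\rho_i(V_i)h_i$ at a failure. Censorings, transfers and discards leave it unchanged. Between exits its derivative is $A\mu'=-\sum_i\rho_i\bar h$, by (A.1). Hence it equals $nF\varphi+N(t)$. Each summand of $N(t)$ is a jump minus its compensator. ∎

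Define a measure $\nu$ by $\nu[0,t]=n^{-1}E\sum_{v\le t}\ell(v)/S(v)$. For any norm,
$$E\|B\|\le n\int\|\Phi\|\,d\nu.\tag{A.2}$$

**Lemma A.3.** *We have $EA(t)=nS(t)(1-\nu[0,t])$ and $\nu[0,t]\le\min(1,2e^t/n)$. Consequently,*
$$\int e^{-t/2}\nu(dt)\le\frac3{\sqrt n},\qquad\int e^{-t}\nu(dt)\le\frac{2\log(en)}n.\tag{A.3}$$

*Proof.* Let $r_k(t)$ count the records of subset $k$ with $V_i>t$, so that $R_0=\sum_kr_kI(r_k\le L)$. Let $\zeta_k$ be the first time at which $r_k=0$ and $R_0=0$.

Follow the mass that originates in subset $k$, letting each failure remove the same fraction of mass from every origin in its group. Until $\zeta_k$, this mass lies in a single nonempty group, its *host*. At $\zeta_k$, whatever remains of it is discarded. Put
$$Z_k(v)=\frac{n_k}{S(v\wedge\zeta_k)}\prod\Big(1-\frac1R\Big).$$
The product runs over failures in the host up to time $v\wedge\zeta_k$, and $R$ is the host's size just before the failure. These failures occur at rate $R\pi$. So $Z_k$ is a martingale with mean $n_k$, bounded on bounded intervals. Moreover,
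$$\frac{A(t)}{S(t)}=\sum_kZ_k(t)I(\zeta_k>t),\qquad\sum_{v\le t}\frac{\ell(v)}{S(v)}=\sum_kZ_k(t)I(\zeta_k\le t).$$
This proves the first claim and shows that $\nu[0,t]\le1$.

Fix $t$ and consider the martingale $\Pi(v)=P(\zeta_k>t\mid\mathcal F_v)$, $v\le t$. Before $\zeta_k$, it is a function of $v$ and the set of records present, and this function is continuous in $v$. A record in the host belongs to subset $k$ or to the centre, so it must exit by time $\zeta_k$. Making it exit earlier, with the other exit times fixed, leaves all counts at time $\zeta_k$ unchanged. It therefore cannot increase $\zeta_k$.

By this coupling and the memoryless property, $\Delta\Pi\le0$ at every jump of $Z_k$. Since $\Delta Z_k\le0$ and $Z_k$ has finite variation, integration by parts gives
$$E\{Z_k(t)I(\zeta_k>t)\}=n_kP(\zeta_k>t)+E\sum_{v\le t}\Delta Z_k(v)\Delta\Pi(v)\ge n_kP(\zeta_k>t).$$
Thus $n\nu[0,t]\le\sum_kn_kP(\zeta_k\le t)$.

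To bound this sum, let $J(v)=\#\{k:r_k(v)=1\}$, and let $J_{-k}$ be the same count without subset $k$. At time $\zeta_k$ the only record in the centre exits. Just before that, $J=1$ and $r_k\le1$. A single record exits at rate one, so
$$\sum_kn_kP(\zeta_k\le t)\le\int_0^t\sum_kn_kP\{J(v)=1,\ r_k(v)\le1\}\,dv.\tag{A.4}$$

Write $x=e^{-v}$, $q_k(v)=P\{r_k(v)=1\}=n_kx(1-x)^{n_k-1}$ and $P_j(v)=P\{J(v)=j\}$. The $r_k$ are independent. The terms with $r_k=0$ contribute
$$\sum_kn_k(1-x)^{n_k}P(J_{-k}=1)\le e^v\sum_kq_kP(J_{-k}=1)=2e^vP_2 .$$
For the terms with $r_k=1$, note that
$$q_k'=q_k\Big\{\frac{(n_k-1)x}{1-x}-1\Big\}\ge q_k(n_kx-2),\qquad P_0'=-\sum_kq_k'P(J_{-k}=0).$$
These terms therefore contribute
$$\sum_kn_kq_kP(J_{-k}=0)\le e^v(2P_1-P_0').$$
After integration by parts, the right side of (A.4) is at most
$$1+\int_0^te^v(P_0+2P_1+2P_2)\,dv\le2e^t.$$
Finally, (A.3) follows from $\int e^{-\theta t}\nu(dt)=\theta\int_0^\infty e^{-\theta t}\nu[0,t]\,dt$ with $\theta=1/2$ and $\theta=1$. ∎

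**Lemma A.4.** *For all $t>0$,*
$$E\sum_i\rho_i(t)^2\le4ne^{-t},\qquad E\sum_i\{\rho_i(t)-I(V_i\ge t)\}^2\le12\min(\kappa,ne^{-t}).$$

*Proof.* For a group of size $R\ge1$ and mass $A$, put $z=gA$ and
$$\Gamma_1=\frac{z^2}{R+1},\qquad\Gamma_2=\frac{z^2}{(R+1)(R+2)},\qquad\Gamma_3=\frac{(z-R)^2}{R}.$$
All three are defined as zero when $R=0$. Apart from transfers, the generator of $(z,R)$ is $\mathcal L=(1-\pi)\mathcal L_0+\pi\mathcal L_1$, where
$$\mathcal L_0\Gamma=-z\,\partial_z\Gamma+R\{\Gamma(z,R-1)-\Gamma(z,R)\},$$
$$\mathcal L_1\Gamma=R\{\Gamma(z-z/R,R-1)-\Gamma(z,R)\}.$$
Direct substitution gives
$$\mathcal L_0\Gamma_1\le-\Gamma_1,\quad\mathcal L_1\Gamma_1\le-\Gamma_1,\quad\mathcal L_0\Gamma_2\le0,\quad\mathcal L_1\Gamma_2\le0,\quad\mathcal L_1\Gamma_3=-\Gamma_3 .$$
The second inequality uses $(R-1)(R+1)\le R^2$, and the fourth uses $(R-1)^2(R+2)\le R^3$. For $R\ge2$,
$$\mathcal L_0\Gamma_3=-\Gamma_3+\frac{z^2}{R(R-1)}\le-\Gamma_3+6\Gamma_2 .$$
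For $R=1$, $\mathcal L_0\Gamma_3=-\Gamma_3-2z(z-1)\le-\Gamma_3+1/2$.

At a transfer, a group $(z,L)$ joins the centre $(z_0,R_0)$. The inequality $(x+y)^2/(b+d)\le x^2/b+y^2/d$ gives
$$\Gamma_j(z_0+z,R_0+L)\le\Gamma_j(z_0,R_0)+2\Gamma_j(z,L),\qquad j=1,2.$$
For $j=1$ we used $L\ge(L+1)/2$. For $j=2$, the denominator increases by at least $L(L+3)\ge(L+1)(L+2)/2$. The same inequality shows that $\Gamma_3$ is subadditive.

For $j=1,2$, let $\Psi_j$ be the value of $\Gamma_j$ at the centre plus twice its sum over the other groups. Let $\Psi_3$ be the sum of $\Gamma_3$ over all groups. No $\Psi_j$ increases at a transfer, and all are bounded. Dynkin's formula gives, almost everywhere,
$$(E\Psi_1)'\le-E\Psi_1,\qquad(E\Psi_2)'\le0,\qquad(E\Psi_3)'\le-E\Psi_3+6E\Psi_2+\tfrac12 .$$
Initially $\Psi_1\le2n$, $\Psi_2\le2\kappa-1$ and $\Psi_3=0$. Hence $E\Psi_1(t)\le2ne^{-t}$ and $E\Psi_3(t)\le12\kappa$.

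At a fixed $t$, almost surely, the first sum in the lemma is at most $2\Psi_1(t)$ and the second equals $\Psi_3(t)$. The second is also at most $\sum_i\{\rho_i(t)^2+I(V_i\ge t)\}$, whose mean is at most $5ne^{-t}$. ∎

By (A.1), $\sum_i\psi_{\varphi,i}$ is obtained from $N$ by replacing $\rho_i(t)$ with $I(V_i\ge t)$. For scalar $\varphi$ with $Eh^2<\infty$, the martingale isometry and Lemma A.4 give
$$EN^2\le4nEh^2,\qquad E\Big(N-\sum_i\psi_{\varphi,i}\Big)^2\le12nE\{h^2\min(1,\kappa e^V/n)\}.\tag{A.5}$$
In this case we also have $EN=E\psi_\varphi=0$ and $E\psi_\varphi^2=Eh^2$.

**Proof of Proposition 1.** (i) By compensation and Lemma A.3,
$$E\hat F\varphi=\frac1n\int_0^\infty g(t)EA(t)\,E(f\mid V=t)\,dt=E\{f(1-\nu[0,V])\}.$$
Now use the bound on $\nu$ and $e^{-V}\ge1-H(Y)$.

(ii) For $q\ge2$, the function $\Theta(x)=\|x\|_q^2$ satisfies
$$\Theta(x+y)\le\Theta(x)+\nabla\Theta(x)^\top y+(q-1)\Theta(y)$$
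(Dümbgen et al., 2010). By the pathwise chain rule, $\Theta(N(t))$ is at most a local martingale starting at zero plus $(q-1)\sum_{v\le t}\Theta(\Delta N(v))$. Localization, Fatou's lemma and Lemmas A.1 and A.4 yield
$$E\|N\|_q^2\le4(q-1)nE\|h\|_q^2\le36(q-1)nE\|f\|_q^2 .$$
Also $\|\Phi(t)\|_q\le e^{-t/2}(E\|f\|_q^2)^{1/2}$. By (A.2) and (A.3), $E\|B\|_q\le3(nE\|f\|_q^2)^{1/2}$. Lemma A.2 completes this part.

(iii) All terms are linear in $f$, so split $f$ according to whether $|f|>\gamma$. The large part contributes at most $12\{Ef^2I(|f|>\gamma)\}^{1/2}$, by (ii) and Lemma A.1.

For the bounded part, $|h|\le2\gamma$ and $|\Phi(t)|\le\gamma e^{-t}$. Put $x=\kappa/n\in[1/n,1]$, so that $E\min(1,xe^V)=x\log(e/x)$. By (A.2), (A.3) and (A.5), this part contributes at most
$$\gamma\{48x\log(e/x)\}^{1/2}+2\gamma n^{-1/2}\log(en).$$
The result follows because $n^{-1/2}\log(en)\le2\sqrt x\log(e/x)$. ∎

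**Lemma A.5.** *Fix the distribution and a scalar integrable $\varphi$. Then $\hat F\varphi\to F\varphi$ in probability. If $\varphi$ is a coordinate of $X\epsilon$ and (C5) holds, then $\hat F\varphi-F\varphi=O_P(n^{-1/2})$. If in addition $\kappa=o(n)$, then*
$$\hat F\varphi-F\varphi=n^{-1}\sum_i\psi_{\varphi,i}+o_P(n^{-1/2}).$$

*Proof.* For the first claim, truncate $f$. Apply Proposition 1(ii) to the bounded part, and the bound $E\hat F|\varphi|\le F|\varphi|$ from Proposition 1(i) to the rest.

For the other claims it is enough to show that
$$Eh^2<\infty,\qquad y(t):=e^{t/2}|\Phi(t)|\to0.\tag{A.6}$$
Indeed, for each $\eta>0$ we then have $|\Phi(t)|\le\eta e^{-t/2}+c_\eta e^{-t}$. So $E|B|=o(\sqrt n)$ by (A.2) and (A.3). Lemma A.2, (A.5) and dominated convergence give both claims.

Under (C5)(a), (A.6) follows from Lemma A.1 and $y(t)^2\le E\{f^2I(V>t)\}$.

Under (C5)(b), Lemma A.1 gives $E\{|f|D_*^{1/2}(V)\}<\infty$. By Cauchy–Schwarz, $\int_0^t(1-\pi)\le D_*^{1/2}(t)$, so $\int_0^\infty(1-\pi)|\Phi|\,dt<\infty$. Put $\psi(t)=hI(V\le t)-\int_0^{V\wedge t}\bar h$. On $\{V>t\}$,
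$$\psi_\varphi-\psi(t)=f-\bar f(t)+(1-\delta)\bar f(V)-\int_t^V(1-\pi)\bar f .$$
These terms are integrable, and their sum has mean zero given $V>t$. Hence $\psi(t)=E(\psi_\varphi\mid\mathcal F_t)$, and
$$E\{h^2I(V\le t)\}=E\psi(t)^2\le E\psi_\varphi^2<\infty .$$
This proves the first half of (A.6).

For the second half there are two cases. If $\int_{t-1}^t(1-\pi)>1/4$, then $D_*(t)\ge e^{t-1}/4$, and so
$$y(t)\le2\sqrt e\,E\{|f|D_*^{1/2}(V)I(V>t)\}=o(1).$$
Otherwise $S(t)/S(t-1)\le e^{-3/4}$. Integrating $\mu'=-g\bar h$ over $[t-1,t]$ then gives
$$y(t)\le e^{-1/4}y(t-1)+\sqrt e\int_{t-1}^te^{-v/2}|\bar h(v)|\,dv .$$
The integral tends to zero because $\int e^{-v}\bar h^2\,dv\le Eh^2$. In both cases $y(t)\le e^{-1/4}y(t-1)+o(1)$. Since $y$ is locally bounded, $y(t)\to0$. ∎

**Proof of Theorem 1.** Put $M=\hat F(X\epsilon)=\hat\Sigma(\tilde\beta-\beta_0)$. By Lemma A.5, $\hat\Sigma\to\Sigma_0$ in probability and $M=O_P(n^{-1/2})$. So for some constant $c>0$, the event
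$$\mathcal E=\Big\{\hat\Sigma\succeq cI,\ \min_{j\in a}|\tilde\beta_j|\ge\beta_{\min}/2\Big\}$$
has probability tending to one. On $\mathcal E$, the inequality $Q(\hat\beta)\le Q(\beta_0)$ gives
$$c\|\hat\beta-\beta_0\|^2\le\big(2\|M\|+2\lambda\sqrt s/\beta_{\min}\big)\|\hat\beta-\beta_0\|.$$
The theorem follows. ∎

**Proof of Theorem 2.** We use the standard argument of checking the optimality conditions at the restricted minimizer. Work on $\mathcal E$. Let $\beta^\circ$ minimize $Q$ among vectors that vanish outside $a$, and put $d=\beta^\circ_a-\beta_{0,a}$. Then
$$\hat\Sigma_{aa}d=M_a-\lambda\theta/2\quad\text{for some }\theta\text{ with }\|\theta\|\le2\sqrt s/\beta_{\min}.\tag{A.7}$$
By strict convexity, $\hat\beta=\beta^\circ$ provided that $2|\tilde\beta_j|\,|\hat\Sigma_{ja}d-M_j|\le\lambda$ for all $j\notin a$. For such $j$, Cauchy–Schwarz gives
$$|\tilde\beta_j|\,|\hat\Sigma_{ja}d-M_j|\le\frac{\|M\|}c\Big\{\Big(\frac{\hat\Sigma_{jj}}c\Big)^{1/2}\|M_a-\lambda\theta/2\|+\|M\|_\infty\Big\}.\tag{A.8}$$
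The right side is $O_P(1/n)=o_P(\lambda)$. Thus $P(\hat\beta=\beta^\circ)\to1$. Since $d\to0$ in probability, (i) follows.

If $\kappa=o(n)$, then (A.7) and Lemma A.5 give
$$\sqrt n\,d=\Sigma_{11}^{-1}n^{-1/2}\sum_i\psi_{a,i}+o_P(1),$$
and the central limit theorem applies. Lemma A.5 with $K=1$ gives the same expansion for the full-sample oracle estimator. ∎

**Proof of Theorem 3.** We use the following consequence of Oliveira (2016, Theorem 1.1). Let $\xi_1,\ldots,\xi_n$ be i.i.d. vectors of dimension $o(n)$ with finite fourth moments. Suppose $E(u^\top\xi_1)^4\le c'\{E(u^\top\xi_1)^2\}^2$ for all $u$, with $c'$ fixed. Then $n^{-1}\sum_i\xi_i\xi_i^\top\succeq E(\xi_1\xi_1^\top)/2$ with probability tending to one.

Take $\xi_i=\delta_iX_i$. By (3) and (C6), $\hat\Sigma\succeq I/(2c_0)$ with probability tending to one, and $\hat\Sigma_{jj}\le c_0^2$ always.

Apply Proposition 1(ii) with $q=2$, and then with $q=2+\log(p+1)$, for which $\|X\|_q\le ec_0$. Since $X$ contains the intercept, (C7) also bounds $E\{\epsilon^2/\bar G(T-)\}$. We obtain
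$$\|M\|=O_P\big(\sqrt{p/n}\big),\qquad\|M_a\|=O_P\big(\sqrt{s/n}\big),\qquad\|M\|_\infty=O_P\big(\sqrt{(1+\log p)/n}\big).$$

The two conditions on $\lambda$ imply $\sqrt{p/n}=o(\beta_{\min})$. Hence $P(\mathcal E)\to1$ with $c=1/(2c_0)$. In (A.7), $\lambda\|\theta\|=o(n^{-1/2})$, so $\|d\|=O_P(\sqrt{s/n})=o_P(\beta_{\min})$. Uniformly in $j$, the right side of (A.8) is
$$O_P\{\sqrt{p(s+\log p)}/n\}=o_P(\lambda).$$
This proves (i).

For (ii), put $b=\Sigma_{11}^{-1}u_n$, so that $\|b\|\le c_0$. By (A.7),
$$u_n^\top d=b^\top M_a-\lambda b^\top\theta/2-b^\top(\hat\Sigma_{aa}-\Sigma_{11})d .$$
Proposition 1(ii) for $\varphi=X_aX_a^\top b$ gives $\|(\hat\Sigma_{aa}-\Sigma_{11})b\|=O_P(\sqrt{s/n})$. The last term is therefore $O_P(s/n)=o_P(n^{-1/2})$.

Now apply Proposition 1(iii) to $\varphi=b^\top X_a\epsilon$, letting first $n$ and then $\gamma$ tend to infinity. By (C7),
$$\sqrt n\,u_n^\top d=n^{-1/2}\sum_ib^\top\psi_{a,i}+o_P(1).$$
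Splitting $f$ at level $\gamma$ writes $b^\top\psi_a$ as the sum of two variables. One is bounded in absolute value by $2\gamma(1+V)$, and the other has second moment at most $9Ef^2I(|f|>\gamma)$. So $(b^\top\psi_a)^2$ is uniformly integrable, and Lindeberg's theorem completes the proof. ∎

**Proof of Theorem 4.** Write $m=n/K$, so that $m\ge cn^{1-\alpha}$ for some $c>0$.

*The distribution.* Choose a subsequence whose $j$th term has $K\ge16^j$, and let $m_j$ be its subset size. For $t\ge0$, put
$$\chi(t)=\frac{e^{t/4}}{(t+8)^2}+\sum_{j\ge1}2^{-j}m_j^{1/4}I(t\ge\log m_j).$$
This function is finite, positive, strictly increasing and unbounded. Moreover, $\chi(t)e^{-t/4}$ lies in $L^1\cap L^2$, because the $j$th summand contributes at most $4\cdot2^{-j}$ to either norm.

Let $T^*$ and $C^*$ be exponential with rates $3/4$ and $1/4$, and let $X_1,\ldots,X_p$ be symmetric random signs, all independent. Set
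$$T=\chi(T^*),\qquad C=\chi(C^*),\qquad\beta_0=(ET)e_0,\qquad e_0=(1,0,\ldots,0)^\top.$$
Then $E(\epsilon\mid X)=0$, $\Sigma_0=I$, $H$ is continuous, and $T$ and $C$ are unbounded. Also $V=\min(T^*,C^*)$, $\pi=3/4$, $\bar G(T-)=e^{-T^*/4}$ and $D(T)\le e^{T^*}$. The $L^2$ bound gives (C5)(a), and the $L^1$ bound then gives (C5)(b). All assumptions of Su et al. (2023) hold.

*The local bias.* Apply Lemma A.2 to subset $k$ alone, as an undivided sample of size $m$, and divide by $m$. This gives
$$\hat\Sigma_k(\tilde\beta_k-\beta_0)=N_k-B_ke_0,\qquad EN_k=0,\qquad E\|N_k\|^2=O(1/m),$$
whenever $\hat\Sigma_k$ is invertible. Here $B_k=\ell_k\mu_0(V_{\max})$, where $V_{\max}$ is the largest $V_i$ in the subset,
$$\mu_0(t)=E(\epsilon\mid T^*>t)\ge\max\{0,\chi(t)-\beta_{00}\},\qquad\ell_k=\prod_{r=1}^m\Big(1-\frac{\delta_{[r]}}r\Big),$$
and $\delta_{[r]}$ is the indicator of the $r$th largest record. These indicators are i.i.d. Bernoulli$(3/4)$ and are independent of $V_{\max}$.

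The sum $\sum_{r=2}^m\delta_{[r]}\log(1-1/r)$ has mean $-\frac34\log m$ and variance at most $\frac3{16}\sum_{r\ge1}r^{-2}<\frac13$. By Chebyshev's inequality, it exceeds its mean minus one with probability at least $2/3$. Independently, $\delta_{[1]}=0$ with probability $1/4$, and $V_{\max}>\log m$ with probability at least $1/2$.

Put $\eta_m=m^{-3/4}\chi(\log m)$. It follows that $P(B_k\ge\eta_m/3)\ge1/12$ for large $m$. The $B_k$ are nonnegative and i.i.d., and $K\to\infty$. Writing bars for averages over $k$, we get
$$P(\bar B\ge\eta_m/40)\to1.\tag{A.9}$$

*The initial estimator.* By (3), $\hat\Sigma_k$ dominates the subset average of $\delta XX^\top$, whose mean is $3I/4$. Hoeffding's inequality and a union bound show that $\hat\Sigma_k\succeq I/2$ for all $k$, with probability tending to one. On this event, $(\hat\Sigma_k^{-1})_{00}\ge1/(\hat\Sigma_k)_{00}\ge1$. Therefore
$$\tilde\beta_{k,0}-\beta_{00}\le N_{k,0}+2\|\hat\Sigma_k-I\|\,\|N_k\|-B_k .$$
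The matrices $\hat\Sigma_k$ are uniformly bounded and $E\{1/\bar G(T-)\}<\infty$. So Proposition 1(ii) gives $E\|\hat\Sigma_k-I\|^2=O(m^{-1/2})$, and the middle term has mean $O(m^{-3/4})$.

From now on, $\tilde\beta$ and $\hat\Sigma$ denote the averages of the $\tilde\beta_k$ and the $\hat\Sigma_k$. We have shown that
$$\tilde\beta_0-\beta_{00}\le O_P(n^{-1/2}+m^{-3/4})-\bar B.\tag{A.10}$$
If the normal equations are summed instead, then $\tilde\beta-\beta_0=\hat\Sigma^{-1}(\bar N-\bar Be_0)$. Its intercept coordinate is at most $2\|\bar N\|-\bar B$, so (A.10) holds again.

*The penalized estimator.* The inequality $Q(\hat\beta^{\rm AV})\le Q(\tilde\beta)$ gives $\|\hat\beta^{\rm AV}-\tilde\beta\|^2\le2\lambda(p+1)$. For $j\ge1$, the function $\varphi=X_j$ has $\Phi\equiv0$. By Lemma A.2 and (A.5), $\hat\Sigma_{0j}$ then has mean zero and variance $O(1/n)$.

If $\hat\beta^{\rm AV}_0>0$, optimality in the intercept gives $e_0^\top\hat\Sigma(\hat\beta^{\rm AV}-\tilde\beta)\le0$. Hence in all cases
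$$\hat\beta_0^{\rm AV}\le\max\{0,\ \tilde\beta_0+O_P(n^{-1/2})\}.$$
We have $\beta_{00}>0$ and $m^{-3/4}=o(\eta_m)$. By (A.9) and (A.10), the conclusion holds along any sequence on which $\sqrt n\,\eta_m\to\infty$.

At the $j$th term of the chosen subsequence, $\sqrt n\,\eta_m\ge2^{-j}\sqrt K\ge2^j$. For every $n$, $\sqrt n\,\eta_m\ge\sqrt K/(8+\log m)^2$, which diverges when $K/\log^4n\to\infty$. ∎
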